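# SPARSE RECOVERY FROM A FIXED SET OF DISCRETE COSINE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $2s$ coefficients of the discrete cosine transform (odd DCT-I) determine an $s$-sparse vector in $\mathbb{R}^N$, whatever the length $N$. This note shows that the sets of $2s$ indices with this property are exactly the multiples of $\{0,1,\dots,2s-1\}$ and $\{1,3,\dots,4s-1\}$ by powers of two. If only the lengths in a given infinite arithmetic progression are required, and $s$ is large in terms of its common difference, then multiples of these two sets remain the only possibilities. The latter result has an analog for the discrete Fourier transform, which is also proved.

*2020 Mathematics Subject Classification.* 94A12, 42C15, 11B25.

*Key words and phrases.* sparse recovery, discrete cosine transform, full spark, universal sampling set.

## 1. Introduction

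The subject of this note is the choice of measurements for sparse recovery when one choice must serve signals of many lengths. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Following [4], the discrete cosine transform (DCT) of $x\in\mathbb{R}^N$ will be

$$\hat x(j)=x(0)+2\sum_{k=1}^{N-1}x(k)\cos\Big(\frac{2\pi jk}{2N-1}\Big),$$

where $j$ may be any integer.

A set $\Omega$ of $m$ nonnegative integers will be called *DCT-universal for $N$* if zero is the only $m$-sparse vector in $\mathbb{R}^N$ whose DCT vanishes on $\Omega$. For $m=2s$, this means that the coefficients indexed by $\Omega$ determine every $s$-sparse vector. The term *DFT-universal* is defined in the same way, using the discrete Fourier transform on $\mathbb{C}^N$.

The question studied here comes from a theorem of Barros and Johnson.

**Theorem 1** (See Corollary 3 and Theorem 4 of [4])**.** *If $2s\le N$, then every $s$-sparse $x\in\mathbb{R}^N$ can be recovered from $\hat x(0),\dots,\hat x(2s-1)$.*

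The indices in Theorem 1 do not depend on $N$. Which other indices could take their place? For the DFT any $2s$ consecutive indices will do, but the DCT behaves differently. For example, the DCT of $(1,\dots,1)\in\mathbb{R}^{2s}$ vanishes at $1,2,\dots,4s-2$.

Earlier work provides particular sampling patterns and criteria for particular lengths. Prony's method for cosine sums can be run on the odd multiples of a step size [6, Theorem 2.1], or on any $4s$ consecutive samples [7, Example 6]. When $2N-1$ is prime, Garcia, Karaali, and Katz showed that no minor of the DCT matrix vanishes [9, Theorem 1.2]. When $N$ is a prime power, the DFT-universal sets are those that are evenly distributed modulo each divisor of $N$ [2, Theorem 9], [11]. Thus, at each of these lengths, there is a wide choice of universal sets.

The results below show how little of this choice survives when the length varies. Let

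$$I_m=\{0,1,\dots,m-1\},\qquad J_m=\{1,3,\dots,2m-1\}.$$

For $m\ge2$, the sets that are DCT-universal for every $N$, or merely for every large power of two, are exactly $2^kI_m$ and $2^kJ_m$ with $k\geq 0$ (Theorem 6). The main result, Theorem 11, treats the lengths in an arbitrary infinite arithmetic progression. Once $m$ is large in terms of the common difference, only multiples of $I_m$ and $J_m$ are universal for all of these lengths. The threshold for $m$ must depend on the difference, and the proof does not give an explicit value. Theorem 12 is the corresponding statement for the DFT.

Section 2 relates universality to distribution in residue classes, and Section 3 proves Theorem 6. Section 4 describes the large sets that are evenly distributed modulo every integer prime to a fixed modulus. Its outline (confine the set, pass to a limit measure, and count lattice points) follows Frączyk and Szumowicz [8], who used it to rule out large optimally distributed sets in number fields other than $\mathbb{Q}$. In the present setting such sets exist and must be identified. Section 5 contains the proofs of Theorems 11 and 12.

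## 2. Universal Sets and Residue Classes

The first lemma is a small extension of Corollary 3 of [4].

**Lemma 2.** *Let $m\ge2$ and $d\ge1$ be integers. Each of $dI_m$ and $dJ_m$ is DCT-universal for $N$ if and only if $\gcd(d,2N-1)=1$.*

*Proof.* If a prime $p$ divides $d$ and $2N-1$, then $2\cos(2\pi j/p)-2$ is the DCT of a nonzero 2-sparse vector, and it vanishes on $d\mathbb{Z}$.

Otherwise, let $\theta_k=2\pi dk/(2N-1)$ for $0\le k<N$. The numbers $\cos\theta_k$ are distinct and nonzero, and the numbers $\cos2\theta_k$ are distinct. Now $\cos j\theta$ is a polynomial of degree $j$ in $\cos\theta$, while $\cos((2j+1)\theta)/\cos\theta$ is a polynomial of degree $j$ in $\cos2\theta$. Both cases therefore reduce to Vandermonde matrices. ☐

For the rest of the note, $S$ is a finite set of primes containing 2, $P$ is their product, and $\mathcal R=\mathbb{Z}[1/P]$. A positive integer is *rough* if it is prime to $P$. Every nonzero $a\in\mathcal R$ is a unit of $\mathcal R$ times a unique rough integer, denoted by $\rho(a)$. Elements of $\mathcal R$ have residues modulo each rough $q$, and distinct $a,b$ are congruent exactly when $q\mid\rho(a-b)$.

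Let $U$ be the group of roots of unity of rough order. For $z\in U$ and $a\in\mathcal R$, the power $z^a$ is well defined, and hence so is

$$\psi_z(a)=z^a+z^{-a}.$$

A set $\Omega$ of $m$ nonnegative elements of $\mathcal R$ is *$S$-universal* if $\psi_{z_1},\dots,\psi_{z_m}$ are linearly independent on $\Omega$ whenever $z_1,\dots,z_m\in U$ are distinct up to inversion. This property is preserved under multiplication by a positive unit $u$ of $\mathcal R$, because $z\mapsto z^u$ is an automorphism of $U$.

A set of integers is $S$-universal precisely when it is DCT-universal for all $N$ such that $2N-1$ is rough. Notice also that universality for $N$ implies universality for $N'$ whenever $2N'-1$ divides $2N-1$, since the columns for $N'$ are then among those for $N$.

The next lemma is the cosine counterpart of the necessary condition in [2, 11].

**Lemma 3.** *Let $\Omega$ be $S$-universal with $m$ elements, and let $q$ be rough. Let $w(c)$ count the pairs $(a,\epsilon)\in\Omega\times\{\pm1\}$ with $\epsilon a\equiv c \pmod q$. For every integer $k\ge1$:*

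1. *if $kq\le2m$, then $w(c)\ge k$ for all $c$;*
2. *if $kq\ge2m-1$, then $w(c)\le k$ for $c\not\equiv0$, and $w(0)\le k+1$.*

*Proof.* Choose $\omega\in U$ of prime order greater than $2k$ and $q$, and let $Z=\{\omega^{1-k},\omega^{3-k},\dots,\omega^{k-1}\}$. Let $X$ be the span of the $kq$ distinct characters $a\mapsto(z\zeta)^a$ of $\mathcal R$, where $z\in Z$ and $\zeta^q=1$. Then $X=\bigoplus_cX_c$, where $X_c$ is spanned by the $k$ functions $\mathbf 1_{c+q\mathcal R}(a)z^a$. In particular, each $X_c$ has dimension $k$.

The subspace $V$ of even functions in $X$ has a basis of $\lceil kq/2\rceil$ functions $\psi_{z\zeta}$. Reflection interchanges $X_c$ and $X_{-c}$, so $V$ is the direct sum of subspaces $V_c$ supported on the pairs of classes $\pm c$. Here $\dim V_c=k$ for $c\not\equiv0$, which leaves $\dim V_0=\lceil k/2\rceil$.

Restriction from $V$ to $\Omega$ is injective if $kq\le2m$ and surjective if $kq\ge2m-1$. It sends $V_c$ to functions on $\Omega\cap(\pm c+q\mathcal R)$. This set has $w(c)$ elements if $c\not\equiv0$, and $w(0)/2$ elements if $c\equiv0$. Comparing dimensions proves both statements. ☐

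The number $w(c)$ counts the elements of $\Omega\cup(-\Omega)$ in the class $c$, with $0$ counted twice if it belongs to $\Omega$.

**Corollary 4.** *Let $\Omega$ be $S$-universal with $m$ elements. Then $\rho(a\pm b)\le2m-3$ for distinct $a,b\in\Omega$. Moreover, if $q\ge m$ is rough, then no class modulo $q$ contains three elements of $\Omega\cup(-\Omega)$.*

*Proof.* Modulo $q=\rho(a\pm b)$, either $a\not\equiv0$ and $w(a)\ge2$, or $w(0)\ge4$. Lemma 3(2) with $k=1$ shows that the odd number $q$ is less than $2m-1$. For the second statement, take $k=2$ and observe that $w(0)$ is even. ☐

Two further sets must be excluded by a different argument:

$$I_m'=\{0,1,\dots,m-2,m\},\qquad J_m'=\{1,3,\dots,2m-3,2m+1\}.$$

The link between a single missing row and vanishing sums of roots of unity appears, for the DFT, in [1].

**Lemma 5.** *If $m$ is large in terms of $S$, then neither $I_m'$ nor $J_m'$ is $S$-universal. If $S=\{2\}$, then $I_m'$ is not $S$-universal for any $m\ge3$.*

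*Proof.* Let $z_1,\dots,z_m\in U$ be distinct up to inversion. Put $\sigma=\sum_i(z_i+z_i^{-1})$ and $H(z)=\prod_i(z+z^{-1}-z_i-z_i^{-1})$. Omitting terms of lower frequency, one has

$$H(z)=\psi_z(m)-\sigma\psi_z(m-1)+\cdots,$$
$$\psi_z(\tfrac12)H(z)=\psi_z(m+\tfrac12)+(1-\sigma)\psi_z(m-\tfrac12)+\cdots.$$

Both expressions vanish at every $z_i$. Hence the matrix $(\psi_{z_i}(a))$ is singular for $a\in I_m'$ if $\sigma=0$, and for $a\in\frac12J_m'$ if $\sigma=1$.

Let $\ell\notin S$ be prime. Adjoining a coset $\{\omega\zeta:\zeta^\ell=1\}$ to a list of roots does not change $\sigma$. If $\omega$ has sufficiently large prime order, the entries remain distinct up to inversion. With two such primes $\ell$, a list can therefore be extended to any sufficiently large length. The empty list has $\sigma=0$, and the list $e^{2\pi ij/\ell}$, $0\le j\le(\ell-1)/2$, has $\sigma=1$.

When $S=\{2\}$, the list $1,e^{2\pi i/3},e^{2\pi i/5},e^{4\pi i/5}$ also has $\sigma=0$. Adjoining cosets of sizes 3 and 5 to this list or the empty list produces every length $m\ge3$. ☐

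## 3. Sparse Recovery for Every Length

The results of Section 2, with $S=\{2\}$, are enough to answer the original question.

**Theorem 6.** *For a set $\Omega$ of $m\ge2$ nonnegative integers, the following are equivalent:*

1. *$\Omega$ is DCT-universal for every $N$;*
2. *$\Omega$ is DCT-universal for every sufficiently large power of two;*
3. *$\Omega=2^kI_m$ or $\Omega=2^kJ_m$ for some integer $k\ge0$.*

*Proof.* Every odd number divides $2^{e+1}-1$ for infinitely many $e$, so (1) and (2) are equivalent. Lemma 2 shows that (3) implies (1). Assume (1) and take $S=\{2\}$. After division by a power of two, $\Omega$ contains an odd number.

Suppose first that $\Omega$ has $\alpha\ge1$ even elements and $\beta\ge1$ odd elements. The largest even element and the largest odd element have an odd sum, which is at least $(2\alpha-2)+(2\beta-1)=2m-3$. Corollary 4 forces equality, so

$$\Omega=\{0,2,\dots,2\alpha-2\}\cup\{1,3,\dots,2\beta-1\}.$$

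If $\beta\ge\alpha+1$, then $q=2\beta-1\ge m$ and $\Omega\cup(-\Omega)$ contains $-q,0,q$. If $\alpha\ge\beta+3$, then $q=2\alpha-3\ge m$ and it contains $1-q,1,1+q$. Both cases contradict Corollary 4. If $\alpha=\beta+2$, then $\Omega=I_m'$ with $m\ge4$, contrary to Lemma 5. Thus $\alpha\in\{\beta,\beta+1\}$ and $\Omega=I_m$.

Now suppose that every element of $\Omega$ is odd. Attach signs to obtain integers $b_1<\dots<b_m$, all congruent to 1 modulo 4. The sum of any two is twice an odd number, so Corollary 4 gives

$$|b_i+b_j|\le4m-6\qquad(i\ne j).\tag{1}$$

Let $m\ge3$. By (1), $b_2\ge-(2m-5)$ and $b_{m-1}\le2m-5$. Exactly $m-2$ integers between these bounds are congruent to 1 modulo 4, so all of them occur. After negating and reindexing the $b_i$ if necessary, $b_2=-(2m-7)$ and $b_{m-1}=2m-5$. A second use of (1) gives

$$b_m=2m-1,\qquad -b_1\in\{2m-3,\,2m+1\}.$$

If $-b_1=2m+1$, then no element of $\Omega$ is divisible by $2m-3$, contrary to Lemma 3(1). Hence $\Omega=J_m$.

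Finally, let $m=2$. Then $b_1+b_2=\pm2$ and $b_2-b_1$ is a power of two, so $\Omega=\{u-1,u+1\}$ for a power of two $u\ge2$. If $u\ge4$, take $z$ of order $u^2-1$. Then $z^u\ne z^{\pm1}$, but $\psi_z$ and $\psi_{z^u}$ agree on $\Omega$. Thus $u=2$ and $\Omega=J_2$. ☐

For $2s\le N$, the recovery procedure of [4] applies to all of these sets. In the case of $dI_{2s}$, one only has to permute the coordinates of $x$. In the case of $dJ_{2s}$, put $y(k)=x(k)\cos\theta_k$, with $\theta_k$ as in Lemma 2. Then

$$2\hat y(2dj)=\hat x((2j+1)d)+\hat x((2j-1)d),$$

so $\hat y$ is known on $2dI_{2s}$.

## 4. Balanced Sets

The parity argument of Section 3 is not available when $S$ contains odd primes. This section develops a replacement. A set $A\subset\mathcal R$ will be called *$n$-balanced* if $n-1\le|A|\le n$ and the following conditions hold.

- **(B1)** For each $x\in A$, all but at most one $y\in A\setminus\{x\}$ satisfy $\rho(x-y)<n$.
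- **(B2)** For each rough $q$, all but at most one class modulo $q$ contain $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ elements of $A$.
- **(B3)** For each rough $q\in[n/2,n]$, every class modulo $q$ contains one or two elements of $A$.

If $\Omega$ is $S$-universal with $m$ elements, then $\Omega\cup(-\Omega)$ is $2m$-balanced, by Lemma 3 and Corollary 4. An *affine image* of $A$ will mean a set $uA+b$, where $u$ is a positive unit of $\mathcal R$ and $b\in\mathcal R$. Affine images and reflections of balanced sets are balanced.

The first task is to bound the elements of $A$. The proof borrows from combinatorial geometry the fact that some two points of a finite set span a box containing a fixed proportion of the set (see [3]).

**Lemma 7.** *There is a constant $C=C(S)$ such that, for large $n$, every $n$-balanced set has an affine image in $\mathbb{Z}\cap[-Cn,Cn]$.*

*Proof.* Besides its usual order, give $\mathcal R$ one linear order for each $p\in S$, by comparing $p$-adic expansions at the lowest digit where they differ. If $y$ lies between $a$ and $b$ in this order, then $v_p(y-a)\ge v_p(b-a)$, where $v_p$ is the $p$-adic valuation.

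Repeated use of the Erdős–Szekeres theorem on monotone subsequences gives $n_0=n_0(S)$ such that any $n_0$ elements include a triple $a<y<b$ with $y$ between $a$ and $b$ in all these orders. By averaging, $A$ contains at least $\binom{|A|}3/\binom{n_0}3$ such triples. By (B1), only $O(n^2)$ of them have $\rho(b-a)\ge n$. Hence some pair $a<b$ with $\rho(b-a)<n$ has at least $\delta n$ middle elements $y$, where $\delta=\delta(S)>0$. Pass to the affine image that sends $a$ to $0$ and $b$ to $\rho(b-a)$. The middle elements then form a set $Y\subset A\cap\mathbb{Z}\cap[0,n]$.

Fix $e$ with $\sum_{p\in S}p^{-e}\le\delta/4$, and let $x=g/h\in A$ be in lowest terms. For each $p\in S$, at most $np^{-e}+1$ elements $y\in Y$ satisfy $p^e\mid g-hy$. At most $\delta n/4+1$ satisfy $|x-y|\le\delta n/8$. For large $n$, some $y\in Y$ avoids all these conditions and has $\rho(x-y)<n$. For this $y$,

$$h\delta n/8<h|x-y|\le P^e\rho(x-y)<P^en.$$

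Thus $h<8P^e/\delta$ and $|x|\le(P^e+1)n$. Multiplication by a bounded common denominator completes the proof. ☐

Limits of balanced sets will be taken in $G=\mathbb{R}\times\widehat{\mathbb{Z}}$, where $\widehat{\mathbb{Z}}=\varprojlim\mathbb{Z}/k\mathbb{Z}$ carries its Haar probability measure. For a compactly supported function $f$ on $G$, a number $t>0$, and a unit $u$ of $\widehat{\mathbb{Z}}$, define

$$F_{t,u}(x,y)=\sum_{k\in\mathbb{Z}}f(x+k/t,\,y+ku).$$

This is the periodization of $f$ over a lattice with fundamental domain $[0,1/t)\times\widehat{\mathbb{Z}}$.

The next proof studies a step function on the circle whose upward and downward jumps alternate. This point of view was suggested by the interlacing criterion of Beukers and Heckman [5], although their results are not used.

**Lemma 8.** *Let $f$ be the indicator function of a subset of $[-C,C]\times\widehat{\mathbb{Z}}$ of measure 1. Suppose that, for all $t>0$ and all units $u$,*

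$$\lfloor t\rfloor\le F_{t,u}\le\lceil t\rceil\quad\text{almost everywhere.}\tag{2}$$

*Then $f$ agrees almost everywhere with the indicator of $[l,l+L]\times(b+L\widehat{\mathbb{Z}})$, for some $l\in\mathbb{R}$, $b\in\mathbb{Z}$, and positive integer $L$.*

*Proof.* The characters of $G$ are $e^{2\pi i(\xi x+\eta y)}$, where $\xi\in\mathbb{R}$ and $\eta\in\mathbb{Q}/\mathbb{Z}$. Write $\mathcal Ff$ for the Fourier transform of $f$. If $(\xi,\eta)\ne0$ and $\xi/t+\eta u\equiv0\pmod 1$, then $\mathcal Ff(\xi,\eta)$ is the integral of $F_{t,u}-t$ against the conjugate character over the fundamental domain. For such frequencies, (2) gives

$$|\mathcal Ff(\xi,\eta)|\le1/t,\qquad\text{and}\qquad\mathcal Ff(\xi,\eta)=0\ \text{ if }t\in\mathbb{Z}.\tag{3}$$

Suppose that $\eta$ has order $d>2C$. Choosing $u$ with $\eta u\equiv\mp1/d$ shows that $\mathcal Ff(j/d,\eta)=0$ for every nonzero integer $j$. The function $x\mapsto\int f(x,y)e^{-2\pi i\eta y}\,dy$ is therefore constant almost everywhere on $[-d/2,d/2]$. It vanishes near the endpoints, so it is zero. Consequently, $f$ depends on $y$ only modulo $D=\lfloor2C\rfloor!$. Write $f(x,y)=\mathbf 1_{K_c}(x)$ for $y\equiv c\pmod D$. The measures of the sets $K_c$ add up to $D$.

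Next let $\xi>0$, represent $\eta$ in $[-1,0)$, and apply (3) with $u=1$ and $t=\xi/|\eta|$. This gives $|\mathcal Ff(\xi,\eta)|\le1/\xi$, so the Fourier transform of each $\mathbf 1_{K_c}$ is $O(1/|\xi|)$. By Plancherel's theorem, $K_c\,\triangle\,(K_c+h)$ has measure $O(|h|)$. Hence $\mathbf 1_{K_c}$ agrees almost everywhere with a function of bounded variation. It may therefore be assumed that $K_c$ is a finite union of disjoint closed intervals of positive length.

List these intervals as triples $(l,r,c)$, where $[l,r]$ is a component of $K_c$. Then

$$F_{t,1}(D\theta/t,0)=\sum_{(l,r,c)}\#\Big\{j\in\mathbb{Z}:\frac{lt-c}D\le\theta+j\le\frac{rt-c}D\Big\}$$

is a step function of $\theta\in\mathbb{R}/\mathbb{Z}$. Each triple contributes a jump of $+1$ at $(lt-c)/D$ and a jump of $-1$ at $(rt-c)/D$. By (2), the net jump at any point is at most 1, and it is 0 when $t$ is an integer.

Fix a triple $(l_0,r_0,c_0)$, and let $\Delta(t)$ be 1 minus the net jump at $(l_0t-c_0)/D$. Then $\Delta(t)\ge0$ for all $t>0$, and $\Delta(t)=1$ for positive integers $t$. Explicitly, with congruences taken in $\mathbb{R}/D\mathbb{Z}$,

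$$\begin{aligned}\Delta(t)={}&\#\{(l,r,c):(r-l_0)t\equiv c-c_0\}\\&-\#\{(l,r,c)\ne(l_0,r_0,c_0):(l-l_0)t\equiv c-c_0\}.\end{aligned}$$

An endpoint $v\ne l_0$ is counted for $|v-l_0|T/D+O(1)$ values of $t\in(0,T]$. An endpoint $v=l_0$ in this formula has $c\ne c_0$ and is never counted. Summing over the finitely many $t\in(0,T]$ at which some endpoint is counted gives

$$\lfloor T\rfloor\le\sum_t\Delta(t)=\frac TD\sum_{(l,r,c)}\big(|r-l_0|-|l-l_0|\big)+O(1).$$

Letting $T\to\infty$, one obtains

$$\sum_{(l,r,c)}\big(|r-l_0|-|l-l_0|\big)\ge D=\sum_{(l,r,c)}(r-l).$$

Each term on the left is at most $r-l$, with equality only if $l\ge l_0$. Since the fixed triple was arbitrary, all left endpoints coincide. The same argument for $f(-x,-y)$ shows that all right endpoints coincide.

Thus $K_c=[l,l+L]$ for $c$ in some set $B\subset\mathbb{Z}/D\mathbb{Z}$, the other $K_c$ are empty, and $|B|L=D$. The jumps cancel at $t=1$, which means that $B+L=B$ in $\mathbb{R}/D\mathbb{Z}$. Hence $L$ is an integer dividing $D$, and $B$ is a union of cosets of $L\mathbb{Z}/D\mathbb{Z}$. This subgroup has $|B|$ elements, so $B$ is a single coset. ☐

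**Proposition 9.** *Let $A_n$ be $n$-balanced for infinitely many $n$. After passing to a subsequence and to affine images, there are numbers $\varepsilon_n\to0$ such that*

$$\mathbb{Z}\cap[\varepsilon_nn,(1-\varepsilon_n)n]\subset A_n\subset\mathbb{Z}\cap[-\varepsilon_nn,(1+\varepsilon_n)n].$$

*Proof.* By Lemma 7, assume that $A_n\subset\mathbb{Z}\cap[-Cn,Cn]$. Let $\mu_n$ place mass $1/n$ at $(a/n,a)\in G$ for each $a\in A_n$. If $A_n$ were replaced by $\mathbb{Z}$, these measures would converge vaguely to Haar measure. A subsequence of $\mu_n$ therefore converges to a measure $\mu=f\,dx\,dy$ with $0\le f\le1$ and $\int f=1$.

To verify (2), choose positive integers $q_n$ with $n/q_n\to t$ and $q_n\to u$ in $\widehat{\mathbb{Z}}$. They are eventually rough. The sum of the translates of $\mu_n$ by the multiples of $(q_n/n,q_n)$ converges vaguely to $F_{t,u}\,dx\,dy$. Its mass at $(j/n,j)$ is $|A_n\cap(j+q_n\mathbb{Z})|/n$, and the exceptional class in (B2) contributes $O(1/n)$ on each compact set. Choosing $q_n$ with $n/q_n\ge t$ gives the lower bound in (2). Choosing it with $n/q_n\le t$ gives the upper bound.

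To see that $f$ is an indicator function, let $t<1$. Suppose that two points in the support of $\mu$ differ by $(k/t,k)$, where $k\ge1$. For large $n$, any fixed neighborhood of either point contains a positive proportion of the points $(a/n,a)$. By (B1), there are then $a,b\in A_n$ with

$$\rho(a-b)<n,\qquad a-b>kn,\qquad a-b\equiv k\pmod{kP}.$$

This is impossible, because $(a-b)/k$ is a rough divisor of $a-b$. Thus the sum defining $F_{t,1}$ has at most one nonzero term almost everywhere. By the Cauchy–Schwarz inequality,

$$\int_Gf^2=\int_{[0,1/t)\times\widehat{\mathbb{Z}}}F_{t,1}^2\ge t.$$

Letting $t\to1$ shows that $f^2=f$ almost everywhere.

Lemma 8 now implies that $A_n$ differs in $o(n)$ elements from an $n$-term progression with difference $L$. Condition (B2), applied to a prime $q\notin S$, shows that $q\nmid L$. Hence $L$ is a unit of $\mathcal R$. After passing to another affine image, $A_n$ lies in $L^{-1}\mathbb{Z}$, its elements are $O(n)$, and

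$$|A_n\,\triangle\,I_n|=o(n).\tag{4}$$

It remains to locate the exceptional elements. Fix $0<\varepsilon<1/10$ and let $n$ be large.

Suppose that an integer $x\in[\varepsilon n,(1-\varepsilon)n]$ is missing from $A_n$. For each rough $q\in((1-\varepsilon)n,n]$, condition (B3) provides $y\in A_n$ congruent to $x$, and necessarily $y\notin I_n$. A given $y$ arises from only $O(1)$ such moduli, since they divide the nonzero integer $L(y-x)=O(n)$. There are at least $\varepsilon n/P-1$ moduli, which contradicts (4).

Now let $x\in A_n$ have denominator $h$. By reflection, it suffices to treat $x\ge n/2$. There is a class of integers $y$ modulo $P$ on which the integer $h(x-y)$ is prime to $P$. By (4), at least two elements of $A_n$ in this class lie in $[0,\varepsilon n/L]$. Each has $\rho(x-y)=h(x-y)$, so (B1) gives

$$hx\le(1+\varepsilon)n.$$

In particular, $h\le2$. If $h=2$, then $x\le0.55n$. By (4), one can choose $y$ in the same class so that $0.3n\le x-y\le0.4n$ and both $y$ and $2x-y$ belong to $A_n$. The three elements $y,x,2x-y$ are congruent modulo the rough integer $2(x-y)$, contrary to (B3). Hence $x$ is an integer and $x\le(1+\varepsilon)n$. Since $\varepsilon$ was arbitrary, the proof is complete. ☐

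## 5. Sparse Recovery along a Progression of Lengths

Proposition 9 leaves only the ends of the set undetermined. They will be controlled using a theorem of Pólya [12]: the gaps between consecutive positive integers whose prime factors lie in a fixed finite set tend to infinity.

**Lemma 10.** *Let $n\to\infty$ along a sequence, and let $r=r_n$ be positive integers with $r=o(n)$. For large $n$, fewer than $\max(2,r-1)$ integers $z\in[n-2r,n+2r]$ satisfy $\rho(z)<2r$.*

*Proof.* Suppose that the conclusion fails along a subsequence. Fix $e$ with $\sum_{p\in S}p^{-e}\le1/8$. The integers in question satisfy $z/\rho(z)\ge(n-2r)/(2r)\to\infty$, so eventually each is divisible by $p^e$ for some $p\in S$. Their number is then at most $r/2+|S|$, which forces $r\le2|S|+2$. This produces arbitrarily large pairs of distinct integers, a bounded distance apart, whose prime factors lie in a fixed finite set. Pólya's theorem rules this out. ☐

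**Theorem 11.** *For every integer $Q\ge1$, there is $m_0(Q)$ with the following property. Let $\mathcal N=\{N_0+kQ:k\ge0\}$, where $N_0\ge1$, and let $\Omega$ be a set of $m\ge m_0(Q)$ nonnegative integers. Then $\Omega$ is DCT-universal for every $N\in\mathcal N$ if and only if*

$$\Omega=dI_m\quad\text{or}\quad\Omega=dJ_m,$$

*where $d$ is a positive integer prime to $2N-1$ for every $N\in\mathcal N$.*

*Proof.* Let $S$ consist of the primes dividing $2Q$. Every rough integer divides $2N-1$ for some $N\in\mathcal N$, so universality on $\mathcal N$ implies $S$-universality. It suffices to show that, for large $m$, every $S$-universal set is a positive unit times $I_m$ or $J_m$. For a set of integers, the multiplier is then an integer because it belongs to the set, and Lemma 2 supplies the rest.

Suppose that there are counterexamples $\Omega$ with $m\to\infty$, and apply Proposition 9 to $A=\Omega\cup(-\Omega)$. After scaling by a unit, $A$ lies in a coset $\Lambda$ of $\mathbb{Z}$. Since $A=-A$, this coset is $\mathbb{Z}$ or $\mathbb{Z}+\frac12$, and $A$ agrees with $\Lambda\cap[-m,m]$ except within $o(m)$ of $\pm m$.

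Put $\nu=2m-1$ if $\Lambda=\mathbb{Z}$, and $\nu=2m$ otherwise. Then $\Omega_0=\Lambda\cap[0,\nu/2)$ is $I_m$ or $\frac12J_m$. Let $r$ be the least positive integer for which

$$\Omega\,\triangle\,\Omega_0\subset W:=\Lambda\cap(\nu/2-r,\ \nu/2+r).$$

Then $r=o(m)$, and exactly $r$ of the $2r$ points of $W$ belong to $\Omega$. Consider $x,x'\in W$ satisfying one of the conditions

- **(a)** $x,x'\in\Omega$ and $x+x'\ge\nu$;
- **(b)** $x,x'\notin\Omega$ and $x+x'\le\nu$.

It will be shown that

$$\rho(x+x')<2r\tag{5}$$

whenever $x\ne x'$. The same bound will be shown for $x=x'$, in case (a) if $\Lambda=\mathbb{Z}$ and in case (b) if $\Lambda\ne\mathbb{Z}$.

Suppose instead that $q=\rho(x+x')\ge2r$, and write $x+x'=kq$. The points of $\Lambda$ congruent to $x$ form the progression $x+q\mathbb{Z}$. Its $k-1$ terms strictly between $-x'$ and $x$ have absolute value less than $\nu/2-r$, so they lie in $A$. Its terms outside $[-x',x]$ have absolute value greater than $\nu/2+r$, so they do not. In the notation of Lemma 3,

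$$w(x)=k+1+\iota\ \text{ in case (a)},\qquad w(x)=k-1+\iota\ \text{ in case (b)},$$

where $\iota=1$ if the progression contains $0$, and $\iota=0$ otherwise. Moreover, $kq\ge2m-1$ in case (a), and $kq\le2m$ in case (b).

If $x\ne x'$, then $x\not\equiv0\pmod q$, since otherwise $q$ would divide $x-x'$, whereas $0<|x-x'|<2r$. Thus $\iota=0$, and both cases contradict Lemma 3. If $x=x'$, then $x\equiv0\pmod q$. Case (a) with $\Lambda=\mathbb{Z}$ gives $w(0)=k+2$, and case (b) with $\Lambda\ne\mathbb{Z}$ gives $w(0)=k-1$. These also contradict Lemma 3, and (5) follows.

Since $\Omega\ne\Omega_0$ and $r$ is minimal, either the largest point of $W$ lies in $\Omega$ or the smallest does not. Pair that point with the other $r-1$ points of $W\cap\Omega$ or of $W\setminus\Omega$, respectively. This gives $r-1$ distinct sums satisfying (5), all within $2r$ of $\nu$. By Lemma 10, $r\le2$ for large $m$.

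Suppose that $r=2$. The sum of the two points of $W\cap\Omega$ and the sum of the two points of $W\setminus\Omega$ add up to $2\nu$. By the preceding paragraph, the first is at least $\nu$ and the second is at most $\nu$, so both satisfy (5). If both equal $\nu$, a second integer satisfying (5) comes from the case $x=x'$: double the larger point of $W\cap\Omega$ if $\Lambda=\mathbb{Z}$, and the smaller point of $W\setminus\Omega$ otherwise. In every case two distinct integers satisfy (5), contrary to Lemma 10.

Hence $r=1$, so $\Omega$ is $I_m'$ or $\frac12J_m'$. Lemma 5 excludes both for large $m$. ☐

The threshold cannot be independent of $Q$. In the proof of Lemma 5, any relation among the rows indexed by $I_m'$ is a multiple of $H$, so the matrix is singular only if $\sigma=0$. Lam and Leung [10] proved that the number of terms in a vanishing sum of $M$th roots of unity is a nonnegative integer combination of the primes dividing $M$. Thus $I_m'$ is DCT-universal whenever $2N-1$ has no prime factor at most $2m$. This includes every multiple $N$ of $Q=(2m)!$, so $m_0((2m)!)>m$ for $m\ge3$.

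Proposition 9 makes no assumption of symmetry, so it also applies to the DFT.

**Theorem 12.** *For every integer $Q\ge1$, there is $m_1(Q)$ with the following property. Let $\mathcal N$ be as in Theorem 11. A set of $m\ge m_1(Q)$ nonnegative integers is DFT-universal for every $N\in\mathcal N$ if and only if it is an arithmetic progression whose difference is prime to every $N\in\mathcal N$.*

*Proof.* By the Vandermonde determinant, a progression with at least two terms is DFT-universal for $N$ exactly when its difference is prime to $N$. It remains to exclude all other sets.

Take $S$ as before, and suppose that $\Omega$ is DFT-universal on $\mathcal N$. Every rough integer divides some $N\in\mathcal N$, so any $m$ distinct characters $a\mapsto z^a$, $z\in U$, are independent on $\Omega$. This property is preserved by affine images and reflection. The proof of Lemma 3, with $X$ in place of $V$, shows that every class modulo a rough $q$ contains $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ elements of $\Omega$. In particular, $\Omega$ is $m$-balanced.

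Apply Proposition 9 to a sequence of such sets that are not progressions, with $m\to\infty$. Translate each set by $o(m)$ so that exactly $\lfloor m/2\rfloor$ of its elements are less than $\lfloor m/2\rfloor$. Let $r$ be the least positive integer such that $\Omega\,\triangle\,I_m$ is contained in the union of

$$W_-=\mathbb{Z}\cap[-r,r)\qquad\text{and}\qquad W_+=m+W_-.$$

Then $r=o(m)$, and each window contains $r$ elements of $\Omega$.

Let $x\in W_+$ and $x'\in W_-$. Suppose that both lie in $\Omega$ and $x-x'\ge m$, or that neither does and $x-x'\le m$. Then $\rho(x-x')<2r$. Otherwise, write $x-x'=kq$ with $q=\rho(x-x')\ge2r$. The class of $x$ contains $k+1>\lceil m/q\rceil$ elements of $\Omega$ in the first case, and $k-1<\lfloor m/q\rfloor$ in the second.

By minimality, one of the windows has its largest point in $\Omega$ or its smallest point outside $\Omega$. Pairing this point with the $r$ points of the same kind in the other window gives $r$ distinct differences as above. Lemma 10 forces $r=1$. If $\Omega$ differed from $I_m$ in both windows, then $\rho(m+1)=\rho(m-1)=1$, which Lemma 10 also excludes.

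Thus $\Omega$ is $I_m'$ up to reflection and translation. For large $m$, a union of cosets as in Lemma 5 gives distinct $z_1,\dots,z_m\in U$ with sum zero. The polynomial $\prod_i(z-z_i)$ then has all its exponents in $I_m'$, so the matrix $(z_i^a)_{a\in I_m'}$ is singular. This contradiction completes the proof. ☐
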